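# Exploiting Curvature Term by Term: The Oracle Complexity of Composite Finite Sums with Stiff Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the oracle complexity of minimizing a strongly convex composite sum of $n$ convex losses when each loss comes with a matrix bound on its curvature. Remove $k$ stiff directions from every bound, different ones for different losses, and let $\kappa$ be the condition number of what remains. Up to logarithmic factors, $n(k+\sqrt\kappa)$ gradient and ordinary proximal evaluations are necessary and sufficient. The losses need not be quadratic, and their sum may have $nk$ stiff directions. The algorithm is deterministic, while the lower bound allows randomization. We also show that curvature bounds can be worth a factor of nearly $n$ more than exact Hessians: a method that sees only local derivatives may need $\Omega(n^2k)$ calls where ours needs $\tilde O(nk)$ gradients.

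## 1 Introduction

The elastic net, sparse logistic regression and many distributed learning tasks have the form

$$\underset{x\in\mathbb R^d}{\text{minimize}}\quad F(x)=\sum_{i=1}^n f_i(x)+h(x),\tag{1}$$

where the $f_i$ are smooth and convex, and $h$ is $\mu$-strongly convex but possibly non-smooth. We absorb the customary factor $1/n$ into the $f_i$ and the ridge penalty into $h$.

Ill-conditioning often comes from a few stiff directions, that is, directions of very high curvature. Mai and Johansson [1] exploit this for the elastic net through a low-rank approximation of the Hessian of the sum, and they propose non-quadratic losses as the next step.

The terms of (1), however, are usually much closer to low rank than their sum. If each of $n$ terms has $k$ stiff directions of its own, the sum can have $nk$ of them and no useful spectral decay. We show that this does not matter. For general convex losses, each term can be charged for its own stiff directions only, and this charge is added to the cost of the well-conditioned remainder.

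### 1.1 Related work

#### 1.1.1 First-order methods

The cost of FISTA [2] and Katyusha [3] grows with the square root of the largest curvature. Woodworth and Srebro [4] proved these rates optimal for deterministic and randomized methods, respectively, when only scalar smoothness bounds are known. Their bounds also cover proximal access to the terms. Smoothness matrices of the individual terms have been used to improve communication compression [5], with rates that remain polynomial in the large eigenvalues.

#### 1.1.2 Second-order methods

On a single quadratic, conjugate gradients pay one extra iteration per large outlying eigenvalue [6]. Sketched preconditioners bring similar gains to finite sums for ridge regression [7] and the elastic net [1], in the latter case at the price of scaled proximal subproblems. These results concern the spectrum of one fixed Hessian.

Arjevani and Shamir [8] showed, under restrictions on the algorithm, that Hessians of the terms do not improve the worst case for finite sums. Recent near-optimal second-order methods [9, 10] rely on Lipschitz continuous Hessians, which we do not assume.

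#### 1.1.3 Cutting-plane methods

Cutting-plane methods depend only logarithmically on conditioning, but need $\tilde O(nd)$ calls for (1) [11]. Gladin [12] adapts their working dimension to the instance. Martínez-Rubio et al. [13] obtain acceleration by controlling the movement of centers of nested convex sets, a theme that also appears here.

The closest earlier result is due to Dong, Jiang, Lee, Padmanabhan and Ye [14]. If $f_i$ depends on only $d_i$ coordinates, they show that $\tilde O(\sum_i d_i)$ subgradients suffice. This requires exact low dimensionality. An arbitrarily weak dependence on the remaining coordinates returns the bound to $\tilde O(nd)$.

### 1.2 Contributions

Suppose that the curvature of $f_i$ is bounded by a known matrix $H_i$. Choose any splitting $H_i=U_i+B_i$ into positive semidefinite parts, a stiff part $U_i$ and a remainder $B_i$. Define

$$K=n+\sum_i\operatorname{rank}U_i,\qquad \kappa=1+\frac{\|\sum_iB_i\|_2}{\mu},\qquad \tilde\kappa=1+\frac{\sum_i\|B_i\|_2}{\mu}.$$

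Then $\kappa\le\tilde\kappa\le n\kappa$. Let $\Lambda$ and $\tilde\Lambda$ be the conventional condition numbers, defined in the same way with $H_i$ in place of $B_i$. We prove three results.

1. Problem (1) can be solved with $\tilde O(K+n\sqrt\kappa)$ gradient and ordinary proximal evaluations. If the losses supply only gradients, an additional $\tilde O(\sqrt{K\tilde\kappa})$ calls suffice (Theorem 1). No scaled proximal mapping is needed.
2. With stiff parts of rank at most $k$, every randomized method needs $\Omega(n(k+\sqrt\kappa))$ calls (Theorem 2).
3. Without the matrices $H_i$, a method may need $\Omega(n^2k)$ calls when $\tilde\kappa\le3$, even if it sees derivatives of every order (Theorem 3).

The main difficulty is to obtain a sum. Nesting a cutting-plane solver inside an accelerated method would multiply $K$ by $\sqrt\kappa$.

We count oracle calls, which in a distributed system correspond to messages exchanged with the data holders. Between calls our method solves explicit convex programs, and we make no claim about its running time.

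**Table 1.** Oracle calls for (1), up to logarithmic factors.

| Method | Calls |
|---|---|
| FISTA [2] | $n\sqrt\Lambda$ |
| Katyusha [3] | $n+\sqrt{n\tilde\Lambda}$ |
| Cutting planes, full-dimensional terms [11, 14] | $nd$ |
| This paper, gradient model | $K+n\sqrt\kappa+\sqrt{K\tilde\kappa}$ |
| This paper, proximal model (optimal) | $K+n\sqrt\kappa$ |

## 2 Preliminaries and Notation

We write $\|x\|_H^2=x^\top Hx$ and $\operatorname{prox}_g(v)=\arg\min_x\{g(x)+\frac12\|x-v\|_2^2\}$. The minimizer of $F$ is $x^\star$ and the starting point is $x^0$. The symbol $\tilde O$ hides powers of $\log(2n\Lambda/\epsilon)$.

**Assumption 1.** The function $h$ is proper, closed and $\mu$-strongly convex.

**Assumption 2.** Each $f_i$ is convex and differentiable, and for all $x,x'$,
$$f_i(x')\le f_i(x)+\langle\nabla f_i(x),x'-x\rangle+\tfrac12\|x'-x\|_{H_i}^2 .$$

This is only an upper bound. The curvature may vary freely between $0$ and $H_i$, so preconditioning by $\sum_iH_i$ need not improve the condition number.

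**Definition 1 (Oracles).** In the *gradient model*, a call returns $\nabla f_i(x)$ or $\operatorname{prox}_{\eta h}(x)$ for a chosen $i$, $x$ and $\eta>0$. In the *proximal model*, it may also return $\operatorname{prox}_{\eta f_i}(x)$, as in [4].

**Definition 2 (Accuracy).** For $\epsilon\in(0,1)$, a point $x$ is an *$\epsilon$-solution* if
$$F(x)-F(x^\star)\le\epsilon\,\tfrac\mu2\|x^0-x^\star\|_2^2.$$

An $\epsilon$-solution reduces both the objective error and the squared distance to $x^\star$ by the factor $\epsilon$.

For the upper bound we normalize the problem. Divide $F$ by $\mu$, so that $\mu=1$, and add $I/n$ to every $B_i$ and $H_i$. Put
$$f_0=h,\qquad B_0=\sum_{i\ge1}B_i,\qquad H_0=\sum_{i\ge1}H_i,\qquad \ell_i=\|B_i\|_2.$$
The condition numbers of Section 1.2 then satisfy

$$\ell_0=\kappa,\qquad\sum_{i\ge1}\ell_i=\tilde\kappa,\qquad H_i\preceq\Lambda I\preceq n\Lambda B_i\quad(0\le i\le n).\tag{2}$$

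We work with primal-dual points $u=(x,y_1,\dots,y_n)$ and always set $y_0=-\sum_{i\ge1}y_i$. Their norm is
$$\|u\|^2=\|x\|_2^2+\sum_{i\ge1}\|y_i\|_{H_i^{-1}}^2 .$$
Cauchy–Schwarz gives $|\langle v,y_0\rangle|\le\|v\|_{H_0}\|u\|$ for all $v$. Hence

$$\|y_i\|_{H_i^{-1}}\le\|u\|\quad\text{and}\quad\|y_i\|_2\le\sqrt\Lambda\,\|u\|\qquad(0\le i\le n).\tag{3}$$

The point $u^\star=(x^\star,\nabla f_1(x^\star),\dots,\nabla f_n(x^\star))$ satisfies $y_i^\star\in\partial f_i(x^\star)$ for all $i\ge0$.

A *query to term $i$ at $u$* makes one call and returns a pair $(p,q)$ with $q\in\partial f_i(p)$. There are two kinds:

$$\begin{aligned}
&\text{gradient query:}&&p=x,&&q=\nabla f_i(x);\\
&\text{proximal query:}&&p=\operatorname{prox}_{f_i/\sqrt{\ell_i}}\big(x+y_i/\sqrt{\ell_i}\big),&&q=y_i+\sqrt{\ell_i}\,(x-p).
\end{aligned}$$

A *sweep* at $u$ consists of a proximal query to term $0$ and gradient queries to all other terms.

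## 3 Building Block 1: A Regularized Inscribed Ellipsoid

We need a center that acts as a cutting-plane center in the stiff directions, yet pays nothing for the number of other directions.

Let $\mathcal P$ be a polyhedron with nonempty interior in a $D$-dimensional Euclidean space with norm $|\cdot|$. A pair $(z,S)$ with $S\succ0$ *fits* $\mathcal P$ if the ellipsoid $\{z+S^{1/2}w:|w|\le1\}$ lies in $\mathcal P$. Equivalently, every defining inequality, with normal $g$, has slack at least $\|g\|_S$ at $z$. Define

$$\Psi(z,S)=\tfrac12\big(|z|^2+\operatorname{tr}S-D-\log\det S\big),\qquad V(\mathcal P)=\min\{\Psi(z,S):(z,S)\text{ fits }\mathcal P\}.$$

In the variables $(z,S^{1/2})$, this is a convex program with a strictly convex, coercive objective. We call the optimal $z$ the *center* of $\mathcal P$. It satisfies $|z|^2\le2V(\mathcal P)$. The whole space has center $0$ and potential $0$.

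The construction combines the method of inscribed ellipsoids [15] with the Gaussian relative entropy used in confidence-weighted learning [16].

**Lemma 1.** *Let $\mathcal P'\subseteq\mathcal P$ have nonempty interiors and centers $z'$ and $z$.*

1. $V(\mathcal P')\ge V(\mathcal P)+\frac12|z'-z|^2$.
2. *If $\mathcal P'$ lies in a half-space whose boundary contains $z$, then $V(\mathcal P')\ge V(\mathcal P)+\log\frac98$.*

*Proof.* See Appendix A. ∎

## 4 Building Block 2: Term-by-Term Primal-Dual Cuts

Let $\mathcal G_i$ be the set of pairs returned so far by term $i$. Define

$$\begin{aligned}
\Gamma_0(u)&=\min_{(p,q)\in\mathcal G_0}\Big\{\langle p-x,q-y_0\rangle-\tfrac12\|p-x\|_2^2\Big\},\\
\Gamma_i(u)&=\min_{(p,q)\in\mathcal G_i}\Big\{\langle p-x,q-y_i\rangle-\tfrac12\|q-y_i\|_{H_i^{-1}}^2\Big\}\qquad(i\ge1),
\end{aligned}$$

and let $\Gamma=\sum_{i=0}^n\Gamma_i$. This function is known to the algorithm, and new queries can only decrease it. Its maximum is an accuracy certificate in the spirit of [17].

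**Lemma 2.** *Suppose that every $\mathcal G_i$ is nonempty.*

1. *$\Gamma$ has a unique maximizer $\hat u$. With $\Delta=\Gamma(\hat u)$, we have $\Gamma(u)\le\Delta-\frac12\|u-\hat u\|^2$ for all $u$, and $\|\hat u-u^\star\|^2\le2\Delta$.*
2. *After a sweep at $u'$, we have $\Gamma_i(u)\le\Lambda\|u-u'\|^2$ for all $i$ and $u$.*
3. *After a sweep at $u^0=(x^0,\nabla f_1(x^0),\dots,\nabla f_n(x^0))$, we have $\max\Gamma\le9\Lambda^3\|x^0-x^\star\|_2^2$.*

*Proof.* See Appendix B. ∎

It therefore suffices to halve $\max\Gamma$ repeatedly.

### 4.1 Description of the Algorithm

Each answer gives the inequality $\langle p-x^\star,q-y_i^\star\rangle\ge0$, which is bilinear in the unknowns. The bilinear parts cancel when the inequalities are summed over $i$. Projective splitting [18] uses the resulting half-space, but it may take $n$ calls to produce one useful cut in this way.

We keep the inequalities separate. Given an *anchor* $u^j$, we introduce a scalar unknown $\tau_i^j$ that stands for $\langle x-x^j,y_i-y_i^j\rangle$. These unknowns sum to zero over $i$. A single answer then yields the function

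$$c(z)=\langle p-x,q-y_i\rangle-\langle x-x^j,y_i-y_i^j\rangle+\tau_i^j,\tag{4}$$

which is affine in $z=(u,\tau)$. The zero-sum constraint also tells us which term to query.

The slope of (4) grows as the center drifts away from the anchor, so the anchor must be renewed. Each renewal uses $n$ new dimensions. We renew only after the center has moved far enough for Lemma 1(1) to pay for them, and we keep all earlier cuts. The stiff directions therefore never have to be learned again within a phase.

Inside the loop below, the proximal model uses proximal queries for all terms. The gradient model uses gradient queries for $i\ge1$. Set $\chi_i=2\ell_i$ if term $i$ receives gradient queries, and $\chi_i=4\sqrt{\ell_i}$ otherwise. Let

$$\mathcal L=\log(600n^2\Lambda),\qquad M=4\Big(K\mathcal L+24n\sqrt{\kappa\mathcal L}+\sum_{i=0}^n\chi_i\Big),\qquad J=\Big\lceil\frac{2M}{n\mathcal L}\Big\rceil .$$

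Note that $\mathcal L>6$ and $2M\le nJ\mathcal L\le3M$.

A phase starts with $\Delta=\max\Gamma>0$, attained at $\hat u$. (If $\Delta=0$, then $\hat u=u^\star$.) Put $\sigma^2=\Delta/M$ and $\Theta=27n\Lambda\Delta$. The search space $\mathcal Z$ consists of the points $z=(u,\tau^1,\dots,\tau^J)$, where each $\tau^j\in\mathbb R^{n+1}$ has zero sum. We place its origin at $(\hat u,0)$ and give it the Euclidean norm

$$|z|^2=\frac{\|u-\hat u\|^2}{\sigma^2}+\sum_{j=1}^J\frac{\|\tau^j\|_2^2}{\Theta^2}.$$

**Algorithm 1 (one phase).**

1. Record $\Delta$ and $\hat u$, and sweep at $\hat u$. Set $\mathcal P=\mathcal Z$, $j=1$ and $u^1=\hat u$.
2. If $\max\Gamma\le\Delta/2$, stop.
3. Compute the center $\bar z=(\bar u,\bar\tau)$ of $\mathcal P$.
4. If $\|\bar u-u^j\|>3\sigma\sqrt{n\mathcal L}$, increase $j$ by one and set $u^j=\bar u$.
5. For $i=0,\dots,n$, compute
$$\begin{aligned}
\gamma_i&=\bar\tau_i^j-\langle\bar x-x^j,\bar y_i-y_i^j\rangle,\\
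\omega_i&=\|\bar x-x^j\|_{B_i}+\sqrt{\ell_i}\,\|\bar y_i-y_i^j\|_{H_i^{-1}},\\
\pi_i&=2\sigma\omega_i+\sigma^2\chi_i .
\end{aligned}$$
6. Choose $i$ minimizing $\gamma_i+\pi_i$. Query term $i$ at $\bar u$ and add the answer to $\mathcal G_i$.
7. With $c$ from (4), intersect $\mathcal P$ with $\{z:c(z)\ge c(\bar z)\}$. Return to Step 2.

### 4.2 Convergence Argument

Until the phase ends, $\mathcal P$ contains an ellipsoid with unit semi-axes in all but $2K+2nJ$ directions. This gives the following bound, in which $d$ does not appear.

**Lemma 3.** *Suppose that at Step 2 we have $\max\Gamma>\Delta/2$, that at most $J$ anchors have been used, and that all of them satisfy $\|u^j-\hat u\|\le4\sqrt\Delta$. Then every cut made so far has a nonzero normal, $\mathcal P$ has nonempty interior, and*
$$V(\mathcal P)<2M+2nJ\mathcal L .$$

*Proof.* See Appendix C. ∎

**Proposition 1.** *Algorithm 1 is well defined and stops after $O(M)$ calls.*

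*Proof.* The conditions on the anchors in Lemma 3 hold initially. Suppose that they hold at a visit to Step 2 at which the algorithm does not stop. Then $V(\mathcal P)<\min\{8M,\,3nJ\mathcal L\}$. The center exists and satisfies
$$\|\bar u-\hat u\|^2\le2\sigma^2V(\mathcal P)\le16\Delta,$$
so a new anchor would obey the required bound.

The anchors come from centers of nested polyhedra. By Lemma 1(1), $V$ increases by at least $\frac92n\mathcal L$ between consecutive anchors. Opening anchor $J+1$ would thus force $V(\mathcal P)\ge\frac92nJ\mathcal L$, which is impossible. By induction, the conditions hold throughout.

If the algorithm continues after $t$ cuts, Lemma 1(2) gives $t\log\frac98\le V(\mathcal P)<8M$. The sweep costs $n+1\le M$ further calls. ∎

## 5 Global Oracle Complexity

**Theorem 1.** *Let Assumptions 1–2 hold. Given $\mu$ and the splittings $H_i=U_i+B_i$, a deterministic algorithm finds an $\epsilon$-solution of (1) with*

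$$O\Big(\big(K\mathcal L+n\sqrt{\kappa\mathcal L}\big)\log\frac{2\Lambda}\epsilon\Big),\qquad\mathcal L=\log(600n^2\Lambda),$$

*calls in the proximal model. In the gradient model, a deterministic algorithm does so with*

$$\tilde O\big(K+n\sqrt\kappa+\sqrt{K\tilde\kappa}\big)$$

*calls.*

*Proof.* Sweep at $u^0$ and run $\lceil\log_2(18\Lambda^4/\epsilon)\rceil$ phases. By Lemma 2, the final maximizer satisfies
$$\|\hat x-x^\star\|_2^2\le\frac\epsilon\Lambda\|x^0-x^\star\|_2^2.$$
One proximal gradient step from $\hat x$ with step size $1/\Lambda$ has objective error at most $\frac\Lambda2\|\hat x-x^\star\|_2^2$ [2]. It is therefore an $\epsilon$-solution.

In the proximal model, $\sum_i\chi_i\le4(n+1)\sqrt\kappa$, and Proposition 1 gives the first bound. In the gradient model, $\sum_i\chi_i=4\sqrt\kappa+2\tilde\kappa$, which gives

$$\tilde O(K+n\sqrt\kappa+\tilde\kappa)\tag{5}$$

calls. This proves the second bound when $\tilde\kappa\le2K$.

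Otherwise, let $t=\tilde\kappa/K>2$ and $\beta=t-1$, still with $\mu=1$. We use Catalyst with its relative stopping criterion (C2) [19]. That method generates points $v$ and asks for approximate minimizers $x$ of $G_v=F+\frac\beta2\|\cdot-v\|_2^2$. If each answer satisfies

$$G_v(x)-\min G_v\le\frac{1}{2\sqrt t}\cdot\frac\beta2\|x-v\|_2^2,\tag{6}$$

then the objective error after $s$ steps is at most $2(1-\frac1{2\sqrt t})^s$ times the initial error. We start it after one proximal gradient step from $x^0$, so $\tilde O(\sqrt t)$ steps suffice.

Let $v^+$ minimize $G_v$, and let $x$ be a $\frac1{16\sqrt t}$-solution for $G_v$ started at $v$. Then $\|x-v^+\|_2\le\frac12\|v-v^+\|_2$, so $\|v-v^+\|_2\le2\|x-v\|_2$. Since $G_v$ has modulus $t\le2\beta$, Definition 2 yields (6).

We absorb the added quadratic into $h$, whose proximal mapping still costs one call. The parameters $\kappa$ and $\tilde\kappa$ of $G_v$ are at most $1+\kappa/t$ and $1+K$. By (5), each subproblem costs $\tilde O(K+n\sqrt{\kappa/t})$ calls. Multiplying by $\sqrt t$ completes the proof. ∎

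The extra term in the gradient model is negligible when $K\tilde\kappa=O(n^2\kappa)$. This holds when the ranks are bounded. It also holds when the $B_i$ are multiples of the identity and the ranks are at most $n$.

The result can be expressed through the effective dimension $\mathsf d_\lambda(H)=\operatorname{tr}\big(H(H+\lambda I)^{-1}\big)$, which [1] applies to the Hessian of the sum.

**Corollary 1.** *For $\lambda\ge\mu$, let $D_\lambda=\sum_i\mathsf d_{\lambda/n}(H_i)$. Then $\tilde O(D_\lambda+n\sqrt{\lambda/\mu})$ calls suffice in the proximal model. The same bound holds in the gradient model if $D_\lambda\le n^2$.*

*Proof.* Let $U_i$ be the spectral part of $H_i$ with eigenvalues above $\lambda/n$. Then $K\le n+2D_\lambda$ and $\kappa\le\tilde\kappa\le1+\lambda/\mu$. ∎

For example, suppose that the $j$th eigenvalue of each $H_i$ is at most $Lj^{-a}/n$, with $L\ge\mu$. Removing the top $\lceil(L/\mu)^{1/(2+a)}\rceil$ eigenvalues of each term gives $\tilde O(n(L/\mu)^{1/(2+a)})$ calls in the proximal model, whatever the eigenvectors are.

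## 6 Lower Bounds

The first bound of Theorem 1 is optimal up to logarithmic factors.

**Theorem 2.** *There is a universal $c>0$ such that the following holds whenever $n\ge1$ and $N=k+\sqrt{\kappa_0}\ge1/c$. Consider the instances with $\operatorname{rank}U_i\le k$, $\kappa\le\kappa_0$ and $\Lambda\le N^2/c$. A randomized algorithm in the proximal model that finds a $10^{-6}$-solution of each such instance with probability at least $2/3$ makes at least $cnN$ calls in the worst case. This holds even if it is given $h$ and all the splittings.*

*Proof.* See Appendix D. ∎

The next result shows that derivatives cannot substitute for the matrices $H_i$.

**Theorem 3.** *For all $n\ge2$ and $k\ge1$, there is a distribution over instances with $C^\infty$ losses, $\operatorname{rank}U_i\le k$, $\tilde\kappa\le3$, and $d$ and $\Lambda$ polynomial in $nk$, with the following property. Suppose that a randomized algorithm is given $h$ but not the $H_i$, and that each call returns the value and all derivatives of one $f_i$ at one point. With at most $n^2k/40$ calls, it finds a $(16nk)^{-2}$-solution with probability less than $2/3$.*

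*Proof.* See Appendix E. ∎

Given the splittings, Theorem 1 solves the same instances with $\tilde O(nk)$ calls in the gradient model. A Hessian describes curvature only at the query point, while $H_i$ also says in which directions curvature may appear later.

## 7 Conclusions

For composite finite sums with known curvature bounds, the oracle complexity in the proximal model is $\tilde\Theta(n(k+\sqrt\kappa))$. The rank $k$ is counted term by term, and neither quadratic losses nor spectral decay of the sum is required.

Three questions remain open. We do not know whether the term $\sqrt{K\tilde\kappa}$ is necessary in the gradient model. We have not determined how much randomization helps when $\tilde\kappa\ll n\kappa$ and stiff directions are present. Finally, a practical method would need a much cheaper center than the one in Section 3.

## Appendix A: Proof of Lemma 1

Let $(z,S)$ and $(z',S')$ be the optimal pairs, with values $V$ and $V'$. Both fit $\mathcal P$. In the variables $(z,S^{1/2})$, the pairs that fit $\mathcal P$ form a convex set, and $\Psi-\frac12|z|^2$ is convex. Optimality of $(z,S)$ gives part 1.

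For part 2, write $S=T^\top T$ and $S'=T^\top\operatorname{diag}(s_l^2)\,T$, with $T$ invertible and all $s_l>0$. The matrix $G=T^\top\operatorname{diag}(s_l)\,T$ satisfies

$$\|g\|_G^2\le\|g\|_S\|g\|_{S'},\qquad G\preceq\tfrac12(S+S'),\qquad\det G=\sqrt{\det S\det S'} .$$

Put $z''=(z+z')/2$ and $\delta=(z'-z)/2$. Consider an inequality of $\mathcal P$ with normal $g$ and slacks $t\ge\|g\|_S$ at $z$ and $t'\ge\|g\|_{S'}$ at $z'$. Its squared slack at $z''$ is
$$\tfrac14(t+t')^2=tt'+\langle g,\delta\rangle^2.$$
Hence $(z'',S_1)$ and $(z'',S_2)$ both fit $\mathcal P$, where $S_1=G+\delta\delta^\top$ and $S_2=\frac14(S+2G+S')$.

Since $|z''|^2=\frac12(|z|^2+|z'|^2)-|\delta|^2$, the inequalities $V\le\Psi(z'',S_1)$ and $V\le\Psi(z'',S_2)$ give

$$V'-V\ge\log\big(1+\|\delta\|_{G^{-1}}^2\big)\qquad\text{and}\qquad V'-V\ge\sum_l\log\frac{(1+s_l)^2}{4s_l}.$$

Every term in the last sum is nonnegative. If some $s_l\le\frac12$, its term is at least $\log\frac98$, and we are done.

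Otherwise $G\preceq2S'$. The inward normal $a$ of the half-space then satisfies
$$2\langle a,\delta\rangle\ge\|a\|_{S'}\ge\|a\|_G/\sqrt2 .$$
Thus $\|\delta\|_{G^{-1}}^2\ge\frac18$, and the first bound applies. ∎

## Appendix B: Proof of Lemma 2

**Part 1.** Since $\sum_{i=0}^n\langle x,y_i\rangle=0$, the function $\Gamma+\frac12\|\cdot\|^2$ is a minimum of finitely many affine functions. So $\Gamma$ is 1-strongly concave, which gives the first inequality.

For $i\ge1$, Assumption 2 implies the cocoercivity bound
$$\langle p-x^\star,q-y_i^\star\rangle\ge\|q-y_i^\star\|_{H_i^{-1}}^2\qquad\text{for }(p,q)\in\mathcal G_i .$$
For $i=0$, strong convexity bounds the same inner product below by $\|p-x^\star\|_2^2$. Hence $\Gamma(u^\star)\ge0$, and the second inequality follows from the first.

**Part 2.** For $i\ge1$, the sweep supplies a pair with $p=x'$. Young's inequality gives $\Gamma_i(u)\le\frac12\|x'-x\|_{H_i}^2$.

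For $i=0$, the pair from the sweep satisfies
$$\sqrt\kappa(p-x)+(q-y_0)=\sqrt\kappa(x'-x)+(y_0'-y_0).$$
By (3), the right side has norm at most $2\sqrt\Lambda\|u-u'\|$. The claim follows from $\langle a,b\rangle\le\frac14\|a+b\|_2^2$ and $\kappa\ge1$.

**Part 3.** Let $p$ be the point returned by term $0$, and put $v=p-x^0$. Write $u=u^0+(\xi,\zeta_1,\dots,\zeta_n)$. Using only the pairs from the sweep,

$$\begin{aligned}
\Gamma(u)&\le-\sqrt\kappa\langle v-\xi,v\rangle-\tfrac12\|v-\xi\|_2^2+\sum_{i\ge1}\Big(\langle v,\zeta_i\rangle-\tfrac12\|\zeta_i\|_{H_i^{-1}}^2\Big)\\
&\le\tfrac\kappa2\|v\|_2^2+\tfrac12\|v\|_{H_0}^2\le\Lambda\|v\|_2^2 .
\end{aligned}$$

The map $x^0\mapsto p$ is a proximal gradient step. It fixes $x^\star$ and is $(1+\Lambda)$-Lipschitz. Therefore $\|v\|_2\le3\Lambda\|x^0-x^\star\|_2$. ∎

## Appendix C: Proof of Lemma 3

We construct a pair $(z^\dagger,S)$ that fits $\mathcal P$.

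**Step 1: the point.** Let $u^\dagger$ maximize the current $\Gamma$, and put
$$m=\frac{\Gamma(u^\dagger)}{n+1}>\frac{\Delta}{2(n+1)}.$$
The function $\Gamma$ has only decreased since the phase began. Lemma 2(1), applied at that time, gives $\|u^\dagger-\hat u\|^2\le\Delta$. Thus $\|u^\dagger-u^j\|\le5\sqrt\Delta$ for every anchor.

For each anchor used so far, define
$$\tau_i^{j\dagger}=\langle x^\dagger-x^j,y_i^\dagger-y_i^j\rangle+m-\Gamma_i(u^\dagger),$$
and set the remaining blocks to zero. Each block sums to zero, so $z^\dagger=(u^\dagger,\tau^\dagger)$ lies in $\mathcal Z$.

By Lemma 2(2), every $\Gamma_i(u^\dagger)$ is at most $\Lambda\Delta$. Their sum is positive, so each is at least $-n\Lambda\Delta$. Together with (3), this gives
$$|\tau_i^{j\dagger}|\le25\sqrt\Lambda\,\Delta+(n+1)\Lambda\Delta\le\Theta.$$
Hence

$$|z^\dagger|^2\le M+(n+1)J\le M+6M/\mathcal L\le2M.\tag{7}$$

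**Step 2: the slack of a cut.** Fix a cut $c$. Let $i$, $j$, $\bar z$, $(p,q)$ and the numbers $\gamma_l,\omega_l,\pi_l$ refer to the iteration that produced it. By Cauchy–Schwarz, (2), (3) and Step 4 of the algorithm,

$$\sum_{l=0}^n\omega_l\le\big(2\sqrt\kappa+\sqrt{n\kappa}+\sqrt{\tilde\kappa}\big)\|\bar u-u^j\|\le12\sigma n\sqrt{\kappa\mathcal L}.$$

The definition of $M$ now gives $\sum_l\pi_l\le\Delta/4$. Also $\sum_l\gamma_l=0$. The selected term therefore satisfies $\gamma_i+\pi_i\le\Delta/(4(n+1))$, and so

$$m-\gamma_i\ge\frac\Delta{8n}+\pi_i.\tag{8}$$

The slack of the cut at $z^\dagger$ is $s=c(z^\dagger)-c(\bar z)$, where

$$c(z^\dagger)=\langle p-x^\dagger,q-y_i^\dagger\rangle-\Gamma_i(u^\dagger)+m,\qquad c(\bar z)=\langle p-\bar x,q-\bar y_i\rangle+\gamma_i .$$

*For a gradient query,* put
$$r=\|q-y_i^\dagger\|_{H_i^{-1}},\qquad b=\sigma\omega_i+\sigma\sqrt{\ell_i}\,r.$$
Since $(p,q)\in\mathcal G_i$ and $p=\bar x$, we have $s\ge m-\gamma_i+\frac12r^2$. Young's inequality gives $2b\le\pi_i+\frac12r^2$.

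*For a proximal query,* put
$$r=\|p-\bar x\|_2,\qquad b=\sigma\omega_i+2\sigma\sqrt{\ell_i}\,r.$$
Since $q-\bar y_i=\sqrt{\ell_i}(\bar x-p)$, we have $s\ge m-\gamma_i+\sqrt{\ell_i}\,r^2$. Young's inequality gives $2b\le\pi_i+\sqrt{\ell_i}\,r^2$.

In both cases, (8) yields

$$s\ge\frac\Delta{8n}+2b.\tag{9}$$

In particular $s>0$, so the normal $g$ of the cut is nonzero.

**Step 3: the long axes.** For a direction $w=(\xi,\zeta_1,\dots,\zeta_n,\vartheta)$ in $\mathcal Z$, with $\zeta_0=-\sum_{l\ge1}\zeta_l$, expanding (4) gives

$$\langle g,w\rangle=\vartheta_i^j-\langle p-x^j,\zeta_i\rangle-\langle q-y_i^j,\xi\rangle.\tag{10}$$

Let $\mathcal W$ be the subspace on which $\vartheta=0$ and, for all $l\ge1$ and all anchors $u^{j'}$ used so far,

$$U_l\xi=0,\qquad\zeta_l\in B_l\ker U_l,\qquad\langle y_l^\dagger-y_l^{j'},\xi\rangle=0 .$$

It does not depend on the cut, and its codimension is at most $2K+2nJ$.

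On $\mathcal W$ we have $H_l\xi=B_l\xi$ and $H_l^{-1}\zeta_l=B_l^{-1}\zeta_l$ for $l\ge1$. A unit vector $w\in\mathcal W$ therefore satisfies, for all $v\in\mathbb R^d$,

$$|\langle v,\zeta_i\rangle|\le\sigma\|v\|_{B_i},\qquad|\langle v,\xi\rangle|\le\sigma\sqrt{\ell_i}\,\|v\|_{H_i^{-1}},\qquad\|\xi\|_2\le\sigma.\tag{11}$$

For $i=0$, the first inequality follows by summing over $l$ and applying Cauchy–Schwarz.

For a gradient query, we may replace $q-y_i^j$ by $q-y_i^\dagger$ in (10). For a proximal query, we split $p-x^j$ at $\bar x$ and $q-y_i^j$ at $\bar y_i$. In both cases (11) gives $|\langle g,w\rangle|\le b$. Writing $P$ for the orthogonal projection onto $\mathcal W$, we conclude from (9) that
$$|Pg|\le b\le s/2 .$$

**Step 4: the short axes.** For an arbitrary unit vector $w$, (2) shows that the first two inequalities of (11) hold with an extra factor $\sqrt{n\Lambda}$. The two terms that vanished on $\mathcal W$ satisfy
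$$|\vartheta_i^j|\le\Theta,\qquad|\langle y_i^\dagger-y_i^j,\xi\rangle|\le5\sqrt\Lambda\,\Delta.$$
Using (9),

$$|g|\le\sqrt{n\Lambda}\,b+32n\Lambda\Delta\le300n^2\Lambda\,s=\tfrac12e^{\mathcal L}s .$$

Set $S=P+e^{-2\mathcal L}(I-P)$. Every cut then satisfies
$$\|g\|_S\le|Pg|+e^{-\mathcal L}|g|\le s.$$
So $(z^\dagger,S)$ fits $\mathcal P$, and $\mathcal P$ has nonempty interior. Since $S\preceq I$ and $2K\mathcal L\le M/2$, (7) gives

$$V(\mathcal P)\le\Psi(z^\dagger,S)\le M+(2K+2nJ)\mathcal L<2M+2nJ\mathcal L.\qquad∎$$

## Appendix D: Proof of Theorem 2

We reduce from testing the rank of a random projection. The use of rotational invariance follows the matrix-vector lower bounds of [20, 21].

**Rank testing.** Let $m$ be large. Let $\Pi$ be a uniformly random orthogonal projection in $\mathbb R^{2m}$ whose rank $\nu$ is $m-1$ or $m+2$, each with probability $\frac12$. We claim that guessing $\nu$ with error probability at most $0.44$ requires $\Omega(m)$ products with $\Pi$.

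We may assume that the tester is deterministic. The span of its earlier queries and answers is invariant under $\Pi$, and $\Pi$ is known on that span. So we may also assume that each query $v$ is a unit vector orthogonal to it.

After $j\le m/2$ queries, the restriction of $\Pi$ to the orthogonal complement of this span is a uniformly random projection of rank $\nu-j$ in dimension $2m-2j$. The next answer is $\beta v+\sqrt{\beta(1-\beta)}\,w$. Here $w$ is a uniform unit vector in the complement and orthogonal to $v$, and independently
$$\beta\sim\operatorname{Beta}\Big(\frac{\nu-j}2,\frac{2m-\nu-j}2\Big).$$

Only the law of $\beta$ depends on $\nu$. The two possible laws have parameters $(a,a')$ and $(a+\frac32,a'-\frac32)$, all of order $m$. Their symmetrized relative entropy is
$$\tfrac32\big[\psi(a+\tfrac32)-\psi(a)+\psi(a')-\psi(a'-\tfrac32)\big]=O(1/m),$$
where $\psi$ is the digamma function. The chain rule and Pinsker's inequality prove the claim.

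**The instance.** Let $x=(x_1,\dots,x_n)$ with $x_i\in\mathbb R^{2m}$, and let $x^0=0$. Let $\mathcal E$ be the span of the first $m$ coordinates of $\mathbb R^{2m}$. Take independent copies $\Pi_i$ of $\Pi$ and independent standard Gaussian vectors $b_i\in\mathcal E$. With $\lambda=10^6m^2$, define

$$f_i(x)=\frac\lambda2x_i^\top\Pi_ix_i,\qquad h(x)=\begin{cases}\frac12\sum_i\|x_i-b_i\|_2^2&\text{if all }x_i\in\mathcal E,\\+\infty&\text{otherwise.}\end{cases}$$

Let $H_i$ be $\lambda$ times the projection onto block $i$. It reveals nothing about $\Pi_i$, and every call to $f_i$ can be answered with one product with $\Pi_i$.

We may take $m=\lfloor k/2\rfloor$ with $U_i=H_i$, or $m=\lfloor10^{-3}\sqrt{\kappa_0-1}\rfloor$ with $B_i=H_i$. Both choices are admissible, and the larger has $m=\Omega(N)$.

**The solution reveals the ranks.** We have $x_i^\star=(I+\lambda Q_i)^{-1}b_i$, where $Q_i$ is the compression of $\Pi_i$ to $\mathcal E$.

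Suppose first that $\nu_i=m+2$. By rotational invariance, $Q_i$ has the eigenvalue distribution of $(W_1+W_2)^{-1}W_1$. Here $W_1$ and $W_2$ are independent $m\times m$ Wishart matrices with $m+2$ and $m-2$ degrees of freedom. The standard identities $\mathbb EW_1^{-1}=I$ and $\mathbb EW_2=(m-2)I$ give $\mathbb E\operatorname{tr}Q_i^{-1}=m^2-m$. Therefore
$$\mathbb E\|x_i^\star\|_2^2=\mathbb E\operatorname{tr}(I+\lambda Q_i)^{-2}\le m^2/\lambda=10^{-6},$$
and $\|x_i^\star\|_2\le0.01$ with probability at least $0.99$.

Suppose next that $\nu_i=m-1$. Then $Q_i$ has a unit null vector, along which $x_i^\star$ has a standard Gaussian component. So $\|x_i^\star\|_2\ge0.1$ with probability at least $0.92$. This $Q_i$ can be coupled with the previous one so that they differ by a matrix of rank at most three. Eigenvalue interlacing then gives $\mathbb E\|x_i^\star\|_2^2\le3+10^{-6}$.

In particular, $\mathbb E\|x^\star\|_2^2\le4n$.

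**The reduction.** Suppose that an algorithm succeeds with $T$ calls. To test $\Pi$, place it in a uniformly random block $i$ and generate the other data independently. Run the algorithm, aborting if block $i$ receives more than $20T/n$ calls. Guess $\nu=m-1$ if and only if the output satisfies $\|x_i\|_2>0.055$.

The index $i$ is independent of the instance. The possible sources of error are:

- the run is aborted, with probability at most $0.05$;
- the algorithm fails, with probability at most $1/3$;
- it succeeds but $\|x_i-x_i^\star\|_2>0.04$, with probability at most $4\cdot10^{-6}/0.04^2=0.0025$;
- $\|x_i^\star\|_2$ violates the bound for its rank, with probability at most $0.045$.

These probabilities sum to less than $0.44$. Hence $20T/n=\Omega(m)$. ∎

## Appendix E: Proof of Theorem 3

We use a chain of hidden directions, as in [4], and hide each link in a random term.

**The instance.** Put $T=nk$, $\lambda=256T^4$, $\theta=1/(2T\lambda)$ and $\varrho(x)=\sqrt{1+\|x\|_2^2}$. Let $e_1,\dots,e_{T+1}$ be a uniformly random orthonormal system in $\mathbb R^d$, and set $a_l=e_l-e_{l+1}$.

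Divide the links $1,\dots,T$ into $k$ consecutive blocks of length $n$. Assign the links of each block to the terms by an independent uniform permutation.

Fix a $C^\infty$ function $\phi$ with $\phi=0$ on $(-\infty,0]$, $0\le\phi''\le1$, and $\phi''=1$ on $[\theta,\infty)$. Let $x^0=0$, $h(x)=\frac12\|x-e_1\|_2^2$, and

$$f_i(x)=\frac{\|x\|_2^2}{2n}+\lambda\sum_{l\text{ assigned to }i}\phi\big(\langle a_l,x\rangle-\theta\varrho(x)\big).$$

The Hessian of one summand $\phi(\cdot)$ is
$$\phi''\,(a_l-\theta\nabla\varrho)(a_l-\theta\nabla\varrho)^\top-\theta\phi'\,\nabla^2\varrho .$$
Here $0\le\phi'\le\sqrt2\|x\|_2$, $\|\nabla\varrho\|_2\le1$ and $0\preceq\nabla^2\varrho\preceq I/\varrho$. It follows that

$$0\preceq\nabla^2f_i\preceq\frac2nI+2\lambda\sum_{l\text{ assigned to }i}a_la_l^\top .$$

We can thus take $B_i=\frac2nI$, which gives $\operatorname{rank}U_i\le k$, $\tilde\kappa=3$ and $\Lambda=O(T^4)$.

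**The solution reaches the end of the chain.** Write $x_l^\star=\langle e_l,x^\star\rangle$. Since $F(x^\star)\le F(0)=\frac12$, we have $\|x^\star\|_2\le1$ and
$$x_l^\star-x_{l+1}^\star\le\lambda^{-1/2}+3\theta\le\frac1{8T^2}.$$

Stationarity reads $\alpha x^\star=e_1-\sum_lw_la_l$, where $0\le w_l\le\sqrt2\lambda\|x^\star\|_2$ and
$$\alpha=2-\theta\sum_lw_l/\varrho(x^\star)\in[1,2].$$
The vector $\sum_le_l$ is orthogonal to every $a_l$, so $\sum_lx_l^\star=1/\alpha\ge\frac12$. Some coordinate is therefore at least $1/(4T)$, and hence $x_{T+1}^\star\ge1/(8T)$. Every $(16T)^{-2}$-solution $x$ consequently satisfies

$$\langle e_{T+1},x\rangle\ge\frac1{16T}>\frac\theta2\varrho(x).\tag{12}$$

**The links are found one at a time.** Fix the random bits of the algorithm and run it against a modified oracle with a counter $l$, initially $1$. The vectors $e_1,\dots,e_l$ and the owners of the links before $l$ are public. When the owner of link $l$ is queried, the oracle reveals $e_{l+1}$ and increments the counter. It then answers the call using only the links that precede the counter.

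Given the past, each unrevealed $e_{l'}$ is uniform on the unit sphere orthogonal to the revealed vectors. Take $d$ to be a sufficiently large polynomial in $T$. By concentration on the sphere and a union bound, with probability at least $0.99$ every query point and the output satisfy
$$|\langle e_{l'},x\rangle|<\theta\varrho(x)/2$$
for all vectors $e_{l'}$ that were unrevealed when the point was chosen.

On this event, the omitted links vanish near every query point, so the modified oracle agrees with the true one. Moreover, (12) fails unless the counter reaches $T+1$.

**Each link is expensive.** Continue the run arbitrarily until all links are found. Consider the first $\lceil n/2\rceil$ links of each block, at least $nk/2$ links in total. When the counter reaches such a link, its owner is uniform over at least $n/2$ terms. It is therefore found in fewer than $n/4$ calls with probability at most $\frac12$.

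By Markov's inequality, with probability at least $\frac38$ more than a fifth of these links cost at least $n/4$ calls each. In that case the counter needs more than $n^2k/40$ calls to reach $T+1$. The success probability is thus at most $\frac58+0.01<\frac23$. ∎
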